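\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A SHORT PROOF AND A CORRECTION OF THE ORDER CONDITIONS FOR INTERNAL-STAGE CONTROLS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the order conditions for internal-stage controls of [Z.~Xie and T.~Gang, arXiv:2112.15261, Theorem 3.3], in a corrected form. The setting is a smooth, coercive, unconstrained optimal control problem, discretized by a Runge-Kutta (RK) method with positive weights and order at least $r$ in optimal control. For every $n\le r$, we show that the conditions on one stage are necessary for its control to have order $n$, and that the conditions on all stages are necessary and sufficient for all the controls to have order $n$. The proof consists of one error inequality and one explicit test problem, and it uses no rooted trees. The original theorem also asserts that the conditions on one stage suffice for that stage. We prove this for $n\le\lceil r/2\rceil+1$, and we show by counterexamples that it is false for every other pair $n\le r$.
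\end{abstract}

\section{Introduction}
In the direct approach to an optimal control problem (OCP), an $s$-stage RK discretization produces $s$ control values in each time step. These internal-stage controls are often less accurate than the values at the nodes. Xie and Gang \cite[Theorem 3.3]{XG} proposed to read off the order of the $i$-th control from the $i$-th rows of the RK matrix and of its adjoint part. For smooth, coercive, unconstrained problems and methods with positive weights, we address two tasks:

\textbf{Task (1)}: How can these order conditions be proved by elementary means?

\textbf{Task (2)}: When do the conditions on one stage suffice for that stage?

The convergence at the nodes is well understood. Hager \cite{Hager} rewrote the discrete optimality conditions as a partitioned RK scheme for the canonical equations. He proved node error estimates up to order four and observed that the internal-stage controls can converge more slowly. Bonnans and Laurent-Varin \cite{BL} computed the conditions for higher orders, and Sanz-Serna \cite{SS} surveys the role of symplecticity.

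The closest work to ours is \cite{XG}, which contains the only earlier proof of the stage conditions known to us. That proof expands a stage value in rooted trees and compares coefficients by induction (Lemma 3.8 there). It then uses a partitioned version whose proof is omitted (Lemma 3.9), treats unequal abscissae separately, and reaches the global error through the exact flow and Gronwall's inequality. Necessity is argued for the stage values of general differential equations, but it is not transferred to controls.

We replace these steps by two computations. For sufficiency, we insert the exact solution into the stage equations and subtract. For necessity, we write down a control problem whose control errors display the residuals of the order conditions. The first computation is the classical defect argument for stage order; see \cite{BHV} and \cite[Section IV.15]{HW}. To make the range of the single-stage result explicit, we adapt to partitioned methods the known sum-of-squares argument by which positive weights force a high stage order; see \cite{Kr} and \cite[Section IV.13]{HW}.

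One assertion of \cite[Theorem 3.3]{XG} cannot be proved, because it is false. The induction in Lemma 3.8 there assumes the conditions for one stage but uses the induction hypothesis for all stages. We give a method of order four with a stage that satisfies the conditions for order four, although its control has only order three. For methods of order at least $r$, the single-stage assertion for order $n\le r$ turns out to be valid exactly when $n\le\lceil r/2\rceil+1$. Necessity, and sufficiency of the conditions imposed on all stages, hold for every $n\le r$.

\subsection{Overview and notations}
Section \ref{sec2} fixes the setting. Section \ref{sec3} states and proves the order conditions. Section \ref{sec4} shows that the restriction on a single stage is unavoidable. Appendix \ref{appA} proves, for completeness, the known node estimate that both \cite{XG} and this paper start from. Appendix \ref{appB} constructs the counterexamples of higher order.

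An RK method has matrix $A=(a_{ij})$, weights $b_i>0$ and abscissae $c_i=\sum_j a_{ij}$. Its adjoint part is
\[
\bar a_{ij}=b_j-\frac{b_ja_{ji}}{b_i},\qquad \bar c_i=\sum_j\bar a_{ij}.
\]
Stage indices run from $1$ to $s$. Powers of the vector $c$ are taken componentwise, with $0^0=1$. ``Order $r$'' always means order at least $r$. Constants in $O(\cdot)$ may depend on the problem and the method, but not on the step size $h$ or the step number $k$.

\section{The direct approach and the discrete canonical equations}\label{sec2}
We study the following problem.

\medskip\noindent\textbf{Problem 2.1}
\[
\min_u\int_0^{t_f}C(x,u)\,dt+\Phi(x(t_f))
\quad\text{subject to}\quad \dot x=f(x,u),\quad x(0)=a.
\]
Put $H(x,p,u)=C(x,u)+p^Tf(x,u)$ and $z=(x,p)$. Let $u^*$ be the optimal control, with state and costate $z^*=(x^*,p^*)$. We call the problem \emph{sufficiently regular} if it has the usual smoothness and coercivity properties (compare \cite{Hager}):
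\begin{enumerate}
\item[(a)] The data are smooth, and near $z^*$ the equation $H_u=0$ determines a smooth function $u=\hat u(z)$ with $u^*=\hat u(z^*)$.
\item[(b)] There is $\alpha>0$ such that, whenever $\dot\xi=f_x\xi+f_uv$ and $\xi(0)=0$,
\begin{equation}\label{coer}
\xi(t_f)^T\Phi''\xi(t_f)+\int_0^{t_f}\bigl(\xi^TH_{xx}\xi+2\xi^TH_{xu}v+v^TH_{uu}v\bigr)dt\ge\alpha\int_0^{t_f}\|v\|^2dt.
\end{equation}
Here the derivatives are evaluated along the optimal solution.
\end{enumerate}
The function $z^*$ solves the canonical equations
\begin{equation}\label{can}
\dot z=F(z):=(H_p,-H_x)\big|_{u=\hat u(z)},\qquad x(0)=a,\quad p(t_f)=\Phi'(x(t_f)).
\end{equation}
Let $h=t_f/N$, $t_k=kh$ and $t_{ki}=t_k+c_ih$. If some $c_i$ lies outside $[0,1]$, we continue $z^*$ and $u^*=\hat u(z^*)$ slightly beyond $[0,t_f]$ by the differential equation. The direct approach leads to the next problem.

\medskip\noindent\textbf{Problem 2.2}
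\[
\min_{u_{ki}}\ h\sum_{k=0}^{N-1}\sum_i b_iC(x_{ki},u_{ki})+\Phi(x_N)
\]
subject to $x_0=a$ and
\[
x_{k+1}=x_k+h\sum_i b_if(x_{ki},u_{ki}),\qquad x_{ki}=x_k+h\sum_j a_{ij}f(x_{kj},u_{kj}).
\]
By \cite{Hager} (see also \cite[Section 4]{SS}), its first-order optimality conditions near the optimal solution can be written as
\begin{subequations}\label{disc}
\begin{align}
z_{k+1}&=z_k+h\sum_i b_iF(z_{ki}),\qquad x_0=a,\quad p_N=\Phi'(x_N),\\
z_{ki}&=z_k+h\sum_j\mathbf a_{ij}F(z_{kj}),\qquad u_{ki}=\hat u(z_{ki}),\label{stage}
\end{align}
\end{subequations}
where $\mathbf a_{ij}=\operatorname{diag}(a_{ij}I,\bar a_{ij}I)$. This is a partitioned RK scheme for \eqref{can}. We use the notion of order in \cite[Definition 2.3]{XG}.

\begin{definition}
An RK method with positive weights has \emph{order $r$ in OCP} if the partitioned method with matrices $(a_{ij})$, $(\bar a_{ij})$ and common weights $b_i$ has local error $O(h^{r+1})$ on every smooth partitioned system.
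\end{definition}

\section{Error estimate and order conditions for internal-stage controls}\label{sec3}
The order conditions concern the discrete solution given by the following known result. It is due to Hager \cite{Hager} for orders up to four, and Appendix \ref{appA} gives a proof for all $r$.

\begin{theorem}[Error estimate for node values]\label{node}
Let Problem 2.1 be sufficiently regular, and let the RK method have positive weights and order $r$ in OCP. For small $h$, the system \eqref{disc} has a locally unique solution with $z_{ki}-z_k=O(h)$ and
\begin{equation}\label{nodeest}
\max_{0\le k\le N}\|z_k-z^*(t_k)\|=O(h^r).
\end{equation}
\end{theorem}

\begin{definition}[{\cite[Definition 3.2]{XG}}]
The internal-stage control $u_{ki}$ has \emph{order $n$} if $\max_{0\le k<N}\|u_{ki}-u^*(t_{ki})\|=O(h^n)$ for every sufficiently regular Problem 2.1.
\end{definition}

For $d\ge1$, introduce the residuals
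\[
\delta_i(d)=\sum_j a_{ij}c_j^{d-1}-\frac{c_i^d}{d},\qquad
\bar\delta_i(d)=\sum_j\bar a_{ij}c_j^{d-1}-\frac{c_i^d}{d},
\]
and put
\[
\nu_i=\max\{n\in\{1,\dots,r\}:\ \delta_i(d)=\bar\delta_i(d)=0\text{ for }1\le d<n\},\qquad \nu=\min_i\nu_i.
\]
The vanishing of these residuals is condition (3.2) of \cite{XG}, with $l=d+1$. Note that $\delta_i(1)=0$ and $\bar\delta_i(1)=\bar c_i-c_i$. Thus $\nu_i=1$ if $c_i\ne\bar c_i$, and otherwise $\nu_i$ is the number $\min(q_1,q_2)$ of \cite{XG}, with $q_1,q_2\le r$ taken maximal. In this notation, \cite[Theorem 3.3]{XG} asserts for $1\le n\le r$ that
\begin{equation}\label{claim}
u_{ki}\text{ has order }n\quad\Longleftrightarrow\quad n\le\nu_i.
\end{equation}
The corrected statement follows. Its proof closes this section.

\begin{theorem}[Order conditions for internal-stage controls]\label{main}
Let the RK method have positive weights and order $r$ in OCP, and let $1\le n\le r$. For every stage $i$:
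\begin{enumerate}
\item[(i)] the control $u_{ki}$ has order $\min(\nu_i,\nu+1)$;
\item[(ii)] if $u_{ki}$ has order $n$, then $n\le\nu_i$.
\end{enumerate}
Consequently, all internal-stage controls have order $n$ if and only if $n\le\nu_i$ for all $i$. For a single stage, \eqref{claim} holds whenever $n\le\nu+1$, and in particular whenever $n\le\lceil r/2\rceil+1$.
\end{theorem}

\begin{remark}
For $r\le3$, the theorem gives \eqref{claim} without restriction. The case $c_i\ne\bar c_i$ needs no separate treatment: the control has order one by (i), and for $r\ge2$ it does not have order two by (ii).
\end{remark}

\begin{remark}
The precise meaning of ``sufficiently regular'' matters little. The proof of (i) uses only the conclusion of Theorem \ref{node}, the Lipschitz continuity of $F$ and $\hat u$ near $z^*$, and $z^*\in C^r$. The test problems in this paper have polynomial data and costs that are strongly convex quadratic functionals of the control.
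\end{remark}

\begin{example}
For the explicit methods A, B and C of \cite{XG}, the numbers $\nu_i$ are $(2,2)$, $(2,2,2)$ and $(3,2,2,3)$; see Table 6 there. For the implicit trapezoidal method they are $(1,1)$. In each case $\nu_i\le\nu+1$, so Theorem \ref{main} confirms the stage orders that \cite{XG} assigns to these methods.
\end{example}

The theorem also shows that an explicit method with positive weights and $r\ge3$ suffers order reduction, whatever its number of stages. If all its controls had order three, then (ii) would give $\sum_{j<i}a_{ij}c_j=c_i^2/2$ for every $i$. By induction $c=0$, which contradicts $\sum_ib_ic_i=1/2$.

We now turn to the proof. The following lemma is needed only for the last clause of the theorem.

\begin{lemma}\label{half}
A method with positive weights and order $r$ in OCP satisfies $\nu\ge\lceil r/2\rceil$.
\end{lemma}

\begin{proof}
Let $1\le d<\lceil r/2\rceil$, so that $2d+1\le r$. Take one step, from zero initial values, for
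\[
\dot\tau=1,\qquad \dot y=\dot{\bar y}=\tau^{d-1},\qquad \dot\sigma=(y-\tau^d/d)^2+(\bar y-\tau^d/d)^2,
\]
using $\bar a_{ij}$ for $\bar y$ and $a_{ij}$ for the other variables. The exact value of $\sigma$ is zero, and the computed value is $h^{2d+1}\sum_ib_i\bigl(\delta_i(d)^2+\bar\delta_i(d)^2\bigr)$. This must be $O(h^{r+1})$, so the sum vanishes. Since $b_i>0$, every residual in it vanishes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) The exact solution satisfies the stage equation \eqref{stage} up to the defect
\[
\rho_{ki}=z^*(t_k)+h\sum_j\mathbf a_{ij}\dot z^*(t_{kj})-z^*(t_{ki}).
\]
In its Taylor expansion about $t_k$, the constant term is zero and the term of degree $d\ge1$ is
\[
\frac{h^d}{(d-1)!}\Bigl(\delta_i(d)\,x^{*(d)}(t_k),\ \bar\delta_i(d)\,p^{*(d)}(t_k)\Bigr).
\]
Hence $\rho_{ki}=O(h^{\nu_i})$. Subtraction from \eqref{stage} gives
\[
z_{ki}-z^*(t_{ki})=z_k-z^*(t_k)+\rho_{ki}+h\sum_j\mathbf a_{ij}\bigl(F(z_{kj})-F(z^*(t_{kj}))\bigr).
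\]
Let $\varepsilon_i=\max_k\|z_{ki}-z^*(t_{ki})\|$ and $\varepsilon=\max_i\varepsilon_i$. By \eqref{nodeest}, the bound $\nu_i\le r$ and the Lipschitz continuity of $F$, there is a constant $K$ such that
\begin{equation}\label{key}
\varepsilon_i\le K(h^{\nu_i}+h\varepsilon),\qquad i=1,\dots,s.
\end{equation}
For small $h$, taking the maximum over $i$ gives $\varepsilon\le2Kh^\nu$. Then \eqref{key} gives $\varepsilon_i=O(h^{\nu_i}+h^{\nu+1})$. Since $\hat u$ is Lipschitz, the same bound holds for $u_{ki}-u^*(t_{ki})=\hat u(z_{ki})-\hat u(z^*(t_{ki}))$.

(ii) Fix $d$ with $1\le d<n$. Consider the problem with state $(\tau,y,\xi)$, initially zero, and control $u=(v,w)$:
\[
\min\int_0^1\Bigl(\tfrac12(v-y)^2+\tfrac12w^2+\tau^{d-1}\xi\Bigr)dt-\frac{\xi(1)}{d},
\qquad \dot\tau=1,\quad\dot y=\tau^{d-1},\quad\dot\xi=w.
\]
Integration by parts turns the cost into $\frac12\int_0^1\bigl((v-t^d/d)^2+(w-t^d/d)^2\bigr)dt$ plus a constant. So the problem is coercive, and $v^*=w^*=t^d/d$. If $\lambda$ denotes the costate of $\xi$, then $\hat u=(y,-\lambda)$ and $\dot\lambda=-\tau^{d-1}$. As $\lambda^*(0)=-w^*(0)=0$, the estimate \eqref{nodeest} gives $\lambda_0=O(h^r)$. In the first step $\tau_{0j}=c_jh$, so \eqref{stage} yields
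\[
v_{0i}-v^*(c_ih)=h^d\delta_i(d),\qquad w_{0i}-w^*(c_ih)=h^d\bar\delta_i(d)-\lambda_0.
\]
By assumption both errors are $O(h^n)$, and $d<n\le r$. Hence $\delta_i(d)=\bar\delta_i(d)=0$. This proves $n\le\nu_i$.

The remaining assertions follow from (i), (ii) and Lemma \ref{half}.
\end{proof}

\section{Failure of the single-stage conditions at higher orders}\label{sec4}
The term $h\varepsilon$ in \eqref{key} is the error that stage $i$ inherits from the other stages. We now show that it can dominate. For an integer $m\ge1$, consider the sufficiently regular problem
\begin{equation}\label{test}
\min_u\int_0^1\tfrac12(u-\xi)^2dt,\qquad \dot\tau=1,\quad\dot y=\tau^m,\quad\dot\xi=y,
\end{equation}
with zero initial state. The control does not affect the state, so $u^*=\xi^*$ and $u_{ki}=\xi_{ki}$. The stage equations of the first step give
\begin{equation}\label{testerr}
u_{0i}-u^*(c_ih)=h^{m+2}\left((A^2c^m)_i-\frac{c_i^{m+2}}{(m+1)(m+2)}\right).
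\end{equation}

\begin{example}\label{four}
Take
\[
A=\frac1{24}\begin{bmatrix}1&1&0&-2\\1&1&-8&6\\2&3&8&-1\\3&-1&20&2\end{bmatrix},\qquad
b=\frac1{12}\begin{bmatrix}1\\1\\8\\2\end{bmatrix},\qquad
c=\begin{bmatrix}0\\0\\1/2\\1\end{bmatrix}.
\]
Here $b_ia_{ij}+b_ja_{ji}=b_ib_j$ for all $i,j$. Thus $\bar a_{ij}=a_{ij}$, and the order in OCP is the classical order. We compute
\[
Ac=\tfrac1{24}(-2,2,3,12)^T,\quad Ac^2=\tfrac1{24}(-2,4,1,7)^T,\quad A^2c=\tfrac1{288}(-12,24,7,38)^T.
\]
The eight classical conditions for order four follow:
\[
b^Tc^{d-1}=\tfrac1d\ \ (1\le d\le4),\quad b^TAc=\tfrac16,\quad \sum_ib_ic_i(Ac)_i=\tfrac18,\quad b^TAc^2=\tfrac1{12},\quad b^TA^2c=\tfrac1{24}.
\]
The third stage has $(Ac)_3=c_3^2/2$ and $(Ac^2)_3=c_3^3/3$. So $\nu_3=4$, and \eqref{claim} predicts order four. But \eqref{testerr} with $m=1$ gives
\[
u_{03}-u^*(h/2)=\Bigl(\frac7{288}-\frac1{48}\Bigr)h^3=\frac{h^3}{288}.
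\]
Hence \eqref{claim} is false for $r=n=4$.
\end{example}

The same happens at all higher orders. The proof is given in Appendix \ref{appB}.

\begin{proposition}\label{sharp}
For every $m\ge1$, there is an RK method with positive weights and order $2m+2$ in OCP that has a stage $i$ with $\nu_i=2m+2$ whose control does not have order $m+3$.
\end{proposition}

Given $r\ge4$, take $m=\lceil r/2\rceil-1$. This method has order at least $r$, and it violates \eqref{claim} for every $n$ with $\lceil r/2\rceil+1<n\le r$. So the range in Theorem \ref{main} cannot be enlarged.

\section{Conclusion}
For sufficiently regular problems and RK methods with positive weights and order $r$ in OCP, the order conditions of Xie and Gang follow, in corrected form, from the inequality \eqref{key} and one test problem. For $n\le r$ they are necessary stage by stage, and sufficient when imposed on all stages. Imposed on a single stage, they are sufficient for all such methods exactly when $n\le\lceil r/2\rceil+1$. For a particular stage with $\nu_i>\nu+1$, Theorem \ref{main} places the order (counted up to $r$) between $\nu+1$ and $\nu_i$, and we do not determine it further.

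\appendix
\section{Proof of Theorem \ref{node}}\label{appA}
We use the standard shooting argument. For $\eta$ near $\eta^*=p^*(0)$, solve $\dot z=F(z)$ with $z(0)=(a,\eta)$, and put $S(\eta)=p(t_f)-\Phi'(x(t_f))$. Define $S_h(\eta)$ in the same way from the partitioned scheme. For small $h$, the contraction principle gives unique stage values near $z_k$, and they satisfy $z_{ki}-z_k=O(h)$.

On a smooth initial value problem, a method of order $r$ has global error $O(h^r)$, locally uniformly in the initial value \cite[Section II.3]{HNW}. Differentiating the scheme with respect to $\eta$ gives the same scheme for the variational equations. Therefore $S_h-S$ and $S_h'-S'$ are $O(h^r)$ on a ball about $\eta^*$.

The matrix $S'(\eta^*)$ is invertible. Indeed, a vector $\pi(0)$ in its kernel gives a solution of the linearized equations
\[
\dot\xi=f_x\xi+f_uv,\qquad \dot\pi=-H_{xx}\xi-H_{xu}v-f_x^T\pi,\qquad 0=H_{ux}\xi+H_{uu}v+f_u^T\pi,
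\]
with $\xi(0)=0$ and $\pi(t_f)=\Phi''\xi(t_f)$. The integrand on the left of \eqref{coer} then equals $-\frac{d}{dt}(\pi^T\xi)$, so the left side of \eqref{coer} is zero. Hence $v=0$, then $\xi=0$, and finally $\pi=0$.

On a sufficiently small fixed ball about $\eta^*$, and for small $h$, the map $\eta\mapsto\eta-S'(\eta^*)^{-1}S_h(\eta)$ thus has Lipschitz constant at most $1/2$ and moves the centre by $O(h^r)$. It has a unique fixed point $\eta_h$ in that ball, and $\eta_h-\eta^*=O(h^r)$. The numerical solution starting at $(a,\eta_h)$ solves \eqref{disc}. It satisfies \eqref{nodeest} by the global error bound and the smooth dependence of the exact solution on $\eta$. \qed

\section{Proof of Proposition \ref{sharp}}\label{appB}
We add a skew-adjoint matrix of rank two to a Gauss method with one duplicated stage. Such rank-two perturbations of Gauss methods are used for another purpose in \cite{BIT}; see also \cite[Section IV.5]{HW}.

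\medskip\noindent\textbf{Construction.} Let $r=2m+2$. The $r$-stage Gauss method is a symplectic collocation method of order $2r$, with positive weights and distinct abscissae \cite[Sections II.1 and VI.4]{HLW}. Duplicate its first row, and split its first column and its first weight into two equal halves. This gives a method $(G,b,c)$ with $r+1$ stages and the same order.

Write $\langle y,y'\rangle=\sum_jb_jy_jy'_j$, let $G^*$ be the adjoint of $G$ for this inner product, and let $\mathbf 1=(1,\dots,1)^T$. Symplecticity and collocation give
\begin{equation}\label{gauss}
G+G^*=\mathbf 1\langle\mathbf 1,\cdot\rangle,\qquad Gc^{d-1}=c^d/d\quad(1\le d\le r).
\end{equation}
Let $v=(1,-1,0,\dots,0)^T$ and $w=P(c)$, where $P$ is the Legendre polynomial of degree $m$ on $[0,1]$. Then $Gv=0$, and $\langle v,q(c)\rangle=0$ for every polynomial $q$. By the exactness of Gauss quadrature, $\langle w,q(c)\rangle=0$ when $\deg q<m$, while $\langle w,c^m\rangle\ne0$. Define
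\[
A=G+v\langle w,\cdot\rangle-w\langle v,\cdot\rangle.
\]
Then $A\mathbf 1=c$ and $A+A^*=G+G^*$. Hence $\bar a_{ij}=a_{ij}$, and the order in OCP is the classical order.

\medskip\noindent\textbf{Order of the method.} By Butcher's theorem \cite[Section III.1]{HLW}, a method has order $r$ if and only if, for each rooted tree $T$ with at most $r$ vertices, the elementary weight
\[
\sum_{j}\ \prod_{\alpha\in T}b_{j(\alpha)}\prod_{(\alpha,\beta)}\frac{a_{j(\alpha)j(\beta)}}{b_{j(\beta)}}
\]
equals a number $1/\gamma(T)$ that depends only on $T$. Here $j$ runs over all assignments of stage indices to the vertices, and $(\alpha,\beta)$ runs over the parent-child pairs. It suffices to show that $A$ and $G$ give the same elementary weight for each such tree.

Substitute $a_{jl}/b_l=G_{jl}/b_l+v_jw_l-w_jv_l$ and expand. One term is the elementary weight for $G$. In any other term, delete the edges on which the second or third summand was chosen. Each deleted edge leaves a mark $v$ at one end and a mark $w$ at the other. Up to sign, the term is a product of one factor for each remaining component.

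Consider a component with $\kappa$ vertices and exactly one mark, and sum over its indices from the leaves towards the marked vertex. Each edge applies $G$ or $G^*$. By \eqref{gauss}, both send a polynomial in $c$ of degree $d<r$ to one of degree at most $d+1$. The factor is therefore $\langle v,q(c)\rangle$ or $\langle w,q(c)\rangle$, with $\deg q\le\kappa-1$. It vanishes unless the mark is $w$ and $\kappa\ge m+1$.

The components, joined by the deleted edges, form a tree with at least two leaves. So at least two components have exactly one mark. In a nonzero term, both carry $w$ and have at least $m+1$ vertices, and a mark $v$ lies in a third component. This requires at least $2m+3>r$ vertices. Hence all these terms vanish, and the method has order $r$.

\medskip\noindent\textbf{Order of the stage.} The $2m+1$ abscissae $c_3,\dots,c_{r+1}$ are distinct, so we can choose $i\ge3$ with $w_i\ne0$. Since $v_i=0$, we have $(Aq(c))_i=(Gq(c))_i$ for every polynomial $q$. Thus $\nu_i=r$ by \eqref{gauss}. On the other hand,
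\[
Ac^m=\frac{c^{m+1}}{m+1}+\langle w,c^m\rangle v,\qquad Av=-\langle v,v\rangle w,
\]
and therefore
\[
(A^2c^m)_i-\frac{c_i^{m+2}}{(m+1)(m+2)}=-\langle w,c^m\rangle\langle v,v\rangle w_i\ne0.
\]
By \eqref{testerr}, the control $u_{ki}$ does not have order $m+3$. \qed

\begin{thebibliography}{10}
\bibitem{BL} J.~F. Bonnans and J. Laurent-Varin, \emph{Computation of order conditions for symplectic partitioned Runge-Kutta schemes with application to optimal control}, Numer. Math., 103 (2006), pp.~1--10.
\bibitem{BIT} L. Brugnano, F. Iavernaro, and D. Trigiante, \emph{On the existence of energy-preserving symplectic integrators based upon Gauss collocation formulae}, arXiv:1005.1930, 2010.
\bibitem{BHV} K. Burrage, W.~H. Hundsdorfer, and J.~G. Verwer, \emph{A study of B-convergence of Runge-Kutta methods}, Computing, 36 (1986), pp.~17--34.
\bibitem{Hager} W.~W. Hager, \emph{Runge-Kutta methods in optimal control and the transformed adjoint system}, Numer. Math., 87 (2000), pp.~247--282.
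\bibitem{HLW} E. Hairer, C. Lubich, and G. Wanner, \emph{Geometric Numerical Integration}, 2nd ed., Springer, 2006.
\bibitem{HNW} E. Hairer, S.~P. N{\o}rsett, and G. Wanner, \emph{Solving Ordinary Differential Equations I}, 2nd ed., Springer, 1993.
\bibitem{HW} E. Hairer and G. Wanner, \emph{Solving Ordinary Differential Equations II}, 2nd ed., Springer, 1996.
\bibitem{Kr} J.~F.~B.~M. Kraaijevanger, \emph{Contractivity of Runge-Kutta methods}, BIT, 31 (1991), pp.~482--528.
\bibitem{SS} J.~M. Sanz-Serna, \emph{Symplectic Runge-Kutta schemes for adjoint equations, automatic differentiation, optimal control, and more}, SIAM Rev., 58 (2016), pp.~3--33.
\bibitem{XG} Z. Xie and T. Gang, \emph{Discrete LQR and ILQR methods based on high order Runge-Kutta methods}, arXiv:2112.15261, 2021.
\end{thebibliography}
\end{document}
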